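# The Edgeworth expansion for finite-population U-statistics: remainder bounds beyond Cramér's condition

Claude

*Autonomous unpublished manuscript*

We bound the error of the one-term Edgeworth expansion for a U-statistic of degree 2 with non-degenerate linear part, when $N$ units are sampled without replacement from $n$. No smoothness is assumed. The bound involves the fourth moment and the characteristic function of the linear kernel, and only the second moment of the quadratic kernel. Under a Cramér condition with constant $\rho$, it replaces the factor $\rho^{-2}$ of Bloznelis and Götze (2000) by $\rho^{-1/2}$. Neither this power nor the order of the moment of the quadratic kernel can be lowered. For $n\ge N^{3/2}$ and bounded moments we find a condition on the linear part, weaker than Cramér's, which is necessary and sufficient for the remainder to be $O(N^{-1})$ whatever the quadratic part. With one additional term, the upper bound extends to general symmetric statistics.

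*Keywords:* Cramér's condition; Edgeworth expansion; hypercontractivity; sampling without replacement; U-statistic

## 1. Introduction and results

Draw a simple random sample $X=\{X_1,\dots,X_N\}$ without replacement from a set $\mathscr A$ of $n$ elements, where $2\le N<n$. Every centred U-statistic of degree 2 can be written as

$$U=\sum_{i=1}^N g_1(X_i)+\sum_{1\le i<j\le N}g_2(X_i,X_j),\tag{1.1}$$

where $g_2$ is symmetric and

$$\sum_{a\in\mathscr A}g_1(a)=0,\qquad \sum_{b\ne a}g_2(a,b)=0\quad\text{for all }a\in\mathscr A.\tag{1.2}$$

Throughout, $g_1\not\equiv0$ and the scale is chosen so that $N\mathrm Eg_1^2(X_1)=1$. Put

$$p=N/n,\qquad q=1-p,\qquad \tau^2=Nq,\qquad Z=\sqrt N g_1(X_1),\qquad \varphi(u)=\mathrm Ee^{iuZ},$$

$$\beta_r=\mathrm E|Z|^r,\qquad \gamma_r=\mathrm E|N^{3/2}g_2(X_1,X_2)|^r,$$

$$\alpha=\mathrm EZ^3,\qquad \kappa=N^{5/2}\mathrm Eg_2(X_1,X_2)g_1(X_1)g_1(X_2).$$

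With $\Phi$ the standard normal distribution function, the one-term Edgeworth expansion and its remainder are

$$G(x)=\Phi(x)-\frac{(q-p)\alpha+3q\kappa}{6\tau}\Phi'''(x),\qquad \Delta=\sup_x|\mathrm P\{U\le x\sqrt q\}-G(x)|.$$

For linear statistics, the normal approximation goes back to Erdős and Rényi (1959), its optimal rate to Höglund (1978), and expansions to Robinson (1978). Kokic and Weber (1990) obtained $\Delta=o(N^{-1/2})$ for U-statistics. Write

$$\rho(a,b)=1-\sup_{a\le|u|\le b}|\varphi(u)|,\qquad \rho_0=\rho(10^{-4}/\beta_3,\sqrt N).$$

Theorem 1.1 of Bloznelis and Götze (2000) states that

$$\Delta\le \frac CN\,\frac{\beta_4+\gamma_4}{\rho_0^2q^2}.\tag{1.3}$$

Bloznelis and Götze (2001; 2002) went on to prove a remainder $O(\tau^{-2})$ for general symmetric statistics. They still require a fourth moment of $g_2$ and a Cramér constant bounded away from zero, together with conditions on the cubic kernel and on fourth-order differences.

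For independent observations, Bentkus, Götze and van Zwet (1997) proved the analogue of (1.3) with $\gamma_3$ in place of $\gamma_4$. Bounds of Berry–Esseen type in which the nonlinear part enters through its variance are due to Alberink and Bentkus (2001) for degree 2. For any fixed degree they are due to Jing *et al.* (2026), who removed a logarithm from the bound of Bentkus, Jing and Zhou (2009). These variance bounds contain the term $\beta_3N^{-1/2}$, so they do not reach the order $N^{-1}$.

We ask how large $\Delta$ can be when the linear part is given and only the variance of the quadratic part is known. Define

$$d(t)=\tau^2\bigl(1-|\varphi(t/\tau)|\bigr),\qquad \omega(\ell)=\sup_{t\ge1}\min\Bigl\{\frac1t,\ \frac{\ell^2t}{d(t)}\Bigr\},\quad \ell>0,\tag{1.4}$$

where the minimum is $1/t$ if $d(t)=0$. Put

$$\lambda^2=\frac{\beta_4}{Nq}+\frac{q\gamma_2}{N}.$$

**Theorem 1.1.** *For an absolute constant $C$,*

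$$\Delta\le C\bigl(\lambda^2+\omega(\lambda)\bigr).$$

Under a Cramér condition this takes the following form.

**Corollary 1.2.** *Let $0<a\le1/\beta_3$, $b\ge a$ and $\rho=\rho(a,b)>0$. Then, with absolute constants $C$,*

$$\Delta\le C\Bigl(\lambda^2+\frac{\lambda}{\tau\sqrt\rho}+\frac1{\tau b}\Bigr),\tag{1.5}$$

*and, if $b\ge\tau$,*

$$\Delta\le\frac C{\sqrt\rho}\Bigl(\frac{\beta_4}{Nq}+\frac{q\gamma_2}N\Bigr).\tag{1.6}$$

Inequality (1.6) applies with $\rho=\rho_0$, and it implies (1.3) because $\gamma_2\le\beta_4+\gamma_4$. The order $1/(Nq)$ is that of Bloznelis and Götze (2002). The gains are $\gamma_2$ for $\gamma_4$ and $\rho^{-1/2}$ for $\rho^{-2}$. Both are best possible: see Example 2.2, where the kernels are bounded and $n=2N$, and Example 3.2, where $n\ge N^2$.

For sampling fractions close to 0 or 1, Theorem 1.1 is attained for each individual linear part.

**Theorem 1.3.** *There are absolute constants $c,C>0$ with the following property. Let $\mathscr A$, $N$ and $g_1$ be given, and let $\beta_4/\tau^2\le\ell^2\le c$. Suppose that either*

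*(i) $\min(p,q)\le\ell^2$, or*

*(ii) $\min(p,q)\le\ell$ and $\omega(\ell)>3\ell^2$.*

*Then there is a symmetric kernel $g_2$ satisfying (1.2) for which $q\gamma_2/N\le C\ell^2$ and $\Delta\ge c\,\omega(\ell)$.*

Under these hypotheses the largest remainder over all kernels with $q\gamma_2/N\le C\ell^2$ is therefore of exact order $\omega(\ell)$. We make no such claim when $\min(p,q)>\ell$. Together, the two theorems identify the smoothness needed for the rate $N^{-1}$.

**Corollary 1.4.** *Consider a sequence of populations and functions $g_1$ with $N\to\infty$, $n\ge N^{3/2}$ and $\beta_4$ bounded. Then $\Delta=O(N^{-1})$ holds for every sequence of kernels $g_2$ with $\gamma_2$ bounded if and only if, for some $\eta>0$ and all large $N$,*

$$1-|\varphi(u)|\ge\frac{\eta u}{\sqrt N}\qquad\text{for }\ 1/\beta_3\le u\le\eta\sqrt N.\tag{1.7}$$

*For sufficiency, the restriction $n\ge N^{3/2}$ may be replaced by $\liminf q>0$.*

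At bounded frequencies, (1.7) asks for a gap of order $N^{-1/2}$ only, where Cramér's condition asks for a constant.

Now let $U$ be any centred function of the set $X$, with $2\le N\le n-2$. Let $\mathscr V_k$ be the space of polynomials of degree at most $k$ in the indicators $1\{a\in X\}$, $a\in\mathscr A$. Denote by $U_k$ the orthogonal projection of $U$ on $\mathscr V_k\ominus\mathscr V_{k-1}$. This is the decomposition studied by Bloznelis and Götze (2001), and $U_1$, $U_2$ have the form of the two sums in (1.1). Use their kernels to normalize $U$ and to define $G$, $\Delta$, $\lambda$ and $\omega$.

**Theorem 1.5.** *If $U_1\not\equiv0$, then, for an absolute constant $C$,*

$$\Delta\le C\bigl(\lambda^2+\omega(\lambda)+w\bigr),\qquad w^2=q^{-1}\sum_{k\ge3}k^3\,\mathrm EU_k^2.$$

Letting the population grow gives a result for independent observations.

**Corollary 1.6.** *Let $X_1,\dots,X_N$ in (1.1) be independent and identically distributed, with $\mathrm Eg_1(X_1)=0$, $N\mathrm Eg_1^2(X_1)=1$, $\mathrm E(g_2(X_1,X_2)\mid X_1)=0$ and $\beta_4+\gamma_2<\infty$. Then Theorem 1.1 and Corollary 1.2 hold with $p=0$ and $q=1$.*

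Section 2 relates $\omega$ to Cramér type conditions and deduces Corollaries 1.2 and 1.4. The theorems and Corollary 1.6 are proved in Section 3, with the help of an expansion from Section 4 and three lemmas from Section 5. From now on $c$ and $C$ are positive absolute constants that may change from line to line, and $A\ll B$ means $A\le CB$.

## 2. Smoothness conditions

**Lemma 2.1.** *(i) We have $d(t)\le t^2/2$ for all $t$, and $d(t)\ge t^2/3$ for $|t|\le\tau/\beta_3$.*

*(ii) $d(t-t')\le2d(t)+2d(t')$.*

*(iii) If $\omega(\ell)\le\delta$, then $d(t)\ge\ell^2t/\delta$ for $1\le t<1/\delta$.*

*(iv) $\min(1,2\ell^2)\le\omega(\ell)\le3\ell^2+\beta_3/\tau$, and $\omega(\ell)\le\omega(K\ell)\le K^2\omega(\ell)$ for $K\ge1$.*

*Proof.* Part (i) follows from $1-\operatorname{Re}\varphi(u)\le u^2/2$ and $|\varphi(u)-1+u^2/2|\le\beta_3|u|^3/6$. The identity

$$2d(t)=\tau^2\min_\vartheta\mathrm E|e^{itZ/\tau}-e^{i\vartheta}|^2$$

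shows that the even function $\sqrt d$ is subadditive, which gives (ii). Parts (iii) and (iv) follow from (1.4) and (i). □

*Proof of Corollary 1.2.* For $1\le t\le a\tau$ the minimum in (1.4), with $\ell=\lambda$, is at most $3\lambda^2$. For $a\tau\le t\le b\tau$ it is at most the geometric mean $\lambda/\sqrt{d(t)}\le\lambda/(\tau\sqrt\rho)$. For larger $t$ it is at most $1/(\tau b)$. This proves (1.5), and (1.6) follows since $1/\tau\le\lambda$. □

*Proof of Corollary 1.4.* Condition (1.7) says that $d(t)\ge\eta\sqrt q\,t$ for $\tau/\beta_3\le t\le\eta N\sqrt q$. Splitting the range of $t$ as above, we get

$$\omega(\lambda)\le3\lambda^2+(\lambda^2+N^{-1})/(\eta\sqrt q).$$

This proves sufficiency.

For necessity take $\ell^2=\beta_4/\tau^2$, so that $p\le N^{-1/2}\le\ell$. By Theorem 1.3(ii), there is a $K$ such that $\omega(\ell)\le K/N$ for all large $N$. Lemma 2.1(iii) then gives $1-|\varphi(u)|\ge u/(K\sqrt N)$ for $1/\tau\le u<\sqrt N/K$. □

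The next example adapts the cancellation behind Theorem 1.4 of Bentkus, Götze and van Zwet (1997).

**Example 2.2.** Let $1\le M\le\sqrt N$ be an integer and put $\theta=M/(2\sqrt N)$. Give the units labels $(k_a,e_a)\in\{-M,\dots,M\}\times\{-1,1\}$, each label occurring equally often. Set

$$\sqrt Ng_1(a)=(k_a+\theta e_a)/s,\qquad s^2=s_0^2+\theta^2,\qquad s_0^2=M(M+1)/3.$$

Then $M/2\le s\le2M$, $|Z|\le4$ and

$$\varphi(sz)=\frac{\sin((M+\frac12)z)}{(2M+1)\sin(z/2)}\,\cos(\theta z).$$

The first factor gives $1-|\varphi(sz)|\gg\min(1,M^2z^2)$ for $0\le z\le1$. The second gives $1-|\varphi(sz)|\gg\theta^2$ for $1\le z\le1/\theta$. Since $s/\theta\ge\sqrt N$,

$$\rho_0\gg M^2/N.\tag{2.1}$$

Now let $n=2N$, where $N$ is a large multiple of $2M+1$. Put $S_1=\sum_{a\in X}k_a$ and $S_2=\sum_{a\in X}e_a$. Theorem 1.1 and Lemma 2.1(iv), applied to $S_1$, show that $\mathrm P\{s_0\tau\le S_1\le2s_0\tau\}\ge1/10$. Hence some integer $j$ in this range has $\mathrm P\{S_1=j\}\gg1/(M\sqrt N)$. Define

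$$U=\frac{S_1+\theta S_2-\theta S_1S_2/j}{s\sqrt N}.$$

The product $S_1S_2$ is the U-statistic with kernel

$$k_ae_b+k_be_a+(k_ae_a+k_be_b)/(N-1).$$

This kernel is bounded by $4M$, and it has zero row sums because $n-2=2(N-1)$. So $U$ has linear kernel $g_1$, and $|N^{3/2}g_2|\ll1$. On $\{S_1=j\}$ the statistic is constant, while $G$ is continuous. Therefore

$$\Delta\gg\frac1{M\sqrt N}\gg\frac1{N\sqrt{\rho_0}}.$$

Taking $M=o(\sqrt N)$ shows that no smaller power of $1/\rho$ is possible in (1.6).

The example also settles the case of polynomially decaying gaps. Suppose that $\beta_4$, $\gamma_2$ and $1/q$ are bounded, and that for fixed $\eta,\nu>0$

$$1-|\varphi(u)|\ge\eta\min(1,u^{-\nu})\qquad\text{for }1/\beta_3\le u\le b=N^{1/(2+\nu)}.$$

Then (1.5) gives $\Delta=O(N^{-1/2-1/(2+\nu)})$, and Example 2.2 with $M$ of order $b$ attains this rate.

## 3. Proofs

The upper bound is obtained as follows. We generate the sample by choosing one unit from each of $N$ random pairs. Given the pairs, the quadratic part is a polynomial of degree 2 in independent signs, so its second moment controls all its moments. This is why $\gamma_2$ suffices.

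We then smooth at a frequency that depends on the data, an idea of Bentkus, Götze and van Zwet (1997) also used by Bloznelis and Götze (2000). We choose the reciprocal of the cut-off to be itself a quadratic polynomial in the signs. One oscillation estimate, Lemma 5.3, then handles the smoothing error, the high frequencies and the Taylor remainder at low frequencies.

### 3.1. Notation

Write $T=U/\sqrt q=L+Q+R$, where

$$L=\sum_{a\in X}x_a,\qquad Q=\sum_{\{a,b\}\subset X}y_{ab},\qquad x_a=\frac{g_1(a)}{\sqrt q},\qquad y_{ab}=\frac{g_2(a,b)}{\sqrt q},$$

and $R=q^{-1/2}\sum_{k\ge3}U_k$. Let $\langle\cdot\rangle$ denote an average over units or over pairs of distinct units. Then $\tau^2\langle x^2\rangle=1$ and $G=\Phi-\kappa_*\Phi'''/6$, with

$$\lambda^2=\tau^2\langle x^4\rangle+\tau^4\langle y^2\rangle,\qquad \kappa_*=(q-p)\tau^2\langle x^3\rangle+3\tau^4\langle y_{ab}x_ax_b\rangle.\tag{3.1}$$

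By the Cauchy–Schwarz inequality, $|\kappa_*|\ll\lambda$ and $1/\lambda\le\tau/\beta_3\le\tau$. The Fourier–Stieltjes transform of $G$ is $\hat G(t)=e^{-t^2/2}(1+\kappa_*(it)^3/6)$.

Regard $T$ as a function of the complementary sample $\mathscr A\setminus X$. By (1.2), this replaces $(x,y,p,q)$ by $(-x,y,q,p)$. It leaves $\tau$, $d$, $w$, $G$ and both terms of $\lambda^2$ unchanged. We therefore assume in Sections 3 and 4 that $N\le n/2$, so that $N/2\le\tau^2\le N$. Formula (5.3) of Bloznelis and Götze (2000) gives

$$\mathrm EQ^2=\binom N2\frac{(n-N)(n-N-1)}{(n-2)(n-3)}\langle y^2\rangle\le2\lambda^2.\tag{3.2}$$

A function $F$ of independent uniform signs $\varepsilon_j$ has a Walsh expansion $F=\sum_S\hat F(S)\prod_{j\in S}\varepsilon_j$. We write $\|F\|_r$ for its $L^r$ norm, and

$$\|F\|=\|F\|_2,\qquad \|F\|_*^2=\sum_S(1+|S|^3)|\hat F(S)|^2.$$

For polynomials of degree at most $k$ and $2\le r<\infty$, Bonami's hypercontractive inequality gives

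$$\|F\|_r\le C(k,r)\|F\|_1;\tag{3.3}$$

see O'Donnell (2014, Theorems 9.21 and 9.22).

Let $A_1,A_1',\dots,A_N,A_N'$ be an ordered sample without replacement from $\mathscr A$, independent of $\varepsilon_1,\dots,\varepsilon_N$. Take $X_j=A_j$ if $\varepsilon_j=1$ and $X_j=A_j'$ otherwise. Let $\mathscr P$ be the $\sigma$-field generated by the pairs, and $\mathrm E_\varepsilon=\mathrm E(\cdot\mid\mathscr P)$. Given $\mathscr P$, a statistic is a function of the signs, so its norms are $\mathscr P$-measurable random variables. Elements of $\mathscr V_k$ have degree at most $k$ in the signs. In particular,

$$L=\mathrm E_\varepsilon L+\sum_{j\le N}v_j\varepsilon_j,\qquad v_j=(x_{A_j}-x_{A_j'})/2.$$

Components of order below $r$ do not contribute to $\hat R(S)$ when $|S|\ge r$. Hence

$$\mathrm E\sum_{|S|\ge r}\hat R(S)^2\le q^{-1}\sum_{k\ge\max(r,3)}\mathrm EU_k^2.$$

Multiply by $r^3-(r-1)^3$, sum over $r\ge1$ and add $\mathrm ER^2$. This gives

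$$\mathrm E\|R\|_*^2\le2w^2.\tag{3.4}$$

### 3.2. Proof of Theorems 1.1 and 1.5

Since $\Delta\ll1+\lambda$, we may assume that $\lambda$ is less than a small absolute constant. Theorem 1.1 is then the case $w=0$ of Theorem 1.5. Put $\delta=\omega(\lambda)+w$, so that $\delta\ge\lambda^2$. We shall prove $\Delta\ll\delta$.

*Step 1: The cut-offs.* Define

$$h=\frac1\lambda,\qquad H_*=\frac1{200\delta},\qquad J=\lambda H_*,\qquad m=\min\{N,\lceil NJ^{-4/5}\rceil\},\qquad\theta=\frac mN.$$

Let $D_k(t)=\sum_{j\le k}\sin^2(tv_j)$. Then

$$\mathrm ED_k(t)=\frac{kn}{2(n-1)}\bigl(1-|\varphi(t/\tau)|^2\bigr)\ge\frac k{2N}d(t).\tag{3.5}$$

We have $\mathrm Ev_1^2\ge1/(2\tau^2)$ and $\mathrm Ev_1^4\le\lambda^2/\tau^2$. So $Y=\sum_{j\le N}v_j^21\{|v_j|\le2\lambda\}$ has mean at least $1/4$. Let $\mathscr E=\{Y\ge1/32\}$. Apply Lemma 5.2 to $Y/(4\lambda^2)$, and use $\sin^2z\ge z^2/5$ for $|z|\le2$. We obtain

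$$\mathrm P(\mathscr E^c)\le e^{-h^2/128},\qquad D_N(t)\ge t^2/160\quad\text{on }\mathscr E\text{ for all }|t|\le h.\tag{3.6}$$

Let $\mathscr G$ be generated by $\mathscr P$ and $\varepsilon_{m+1},\dots,\varepsilon_N$. Expand in $\varepsilon_1,\dots,\varepsilon_m$, with $\mathscr G$-measurable coefficients:

$$Q=\mathrm E(Q\mid\mathscr G)+\sum_{j\le m}\xi_j\varepsilon_j+\tilde Q,\qquad R=\mathrm E(R\mid\mathscr G)+\sum_{j\le m}\eta_j\varepsilon_j+\tilde R.$$

Here $\tilde Q$ and $\tilde R$ collect the terms of degree at least 2, and their norms are taken over $\varepsilon_1,\dots,\varepsilon_m$. Since $Q$ is quadratic, $\|\tilde Q\|$ is $\mathscr P$-measurable and each $\xi_j$ is affine in the remaining signs.

The pairs are exchangeable, so $\mathrm E\hat Q(S)^2$ and $\mathrm E\hat R(S)^2$ depend on $|S|$ only. Put $k=|S\cap\{1,\dots,m\}|$. Over sets $S$ of a given size, the average of $k$ is $\theta|S|$ and that of $k(k-1)$ is at most $\theta^2|S|^2$. Also $1+k^3\le3|S|k(k-1)$ for $k\ge2$. By (3.2) and (3.4),

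$$\begin{aligned}\mathrm E\sum_{j\le m}\xi_j^2&\ll\theta\lambda^2,&\qquad \mathrm E\|\tilde Q\|^2&\ll\theta^2\lambda^2,\\ \mathrm E\sum_{j\le m}\eta_j^2&\ll\theta w^2,&\mathrm E\|\tilde R\|_*^2&\ll\theta^2w^2.\end{aligned}\tag{3.7}$$

Set

$$W_0=\frac1{H_*}\Bigl(1+\frac{\|\tilde Q\|^2}{\theta^2\lambda^2}\Bigr)+\|Q\|^2+\|R\|_*+1_{\mathscr E^c},\qquad W=W_0+\frac1{H_*\theta\lambda^2}\sum_{j\le m}\xi_j^2,$$

$$H_0=\min\{h,2/W_0\},\qquad H=1/W.$$

Then $H_0$ is $\mathscr P$-measurable, $H$ is $\mathscr G$-measurable, and $H\le H_*$. Given $\mathscr P$, $W$ is a positive polynomial of degree at most 2. The estimates above show that

$$\mathrm EW_0\le\mathrm EW\ll\delta.\tag{3.8}$$

*Step 2: Smoothing.* Let $f(t)=\mathrm E(e^{itT}\mid\mathscr G)$, and let $\chi$, $\Gamma$, $K$ be the functions defined at the start of Section 5. Apply Lemma 5.1 conditionally on $\mathscr G$ and take expectations. For every $x$,

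$$|\mathrm P\{T\le x\}-G(x)|\ll I_1+I_2+I_3,$$

where

$$I_1=\mathrm E\int_{H_0/2<t\le H}|f(t)|\frac{dt}t,\qquad I_2=\mathrm E\,WH_0K(H_0(x-T)),$$

$$I_3=|\mathrm E\Gamma(H_0(x-T))-G(x)|.$$

*Step 3: Estimate for $I_1$.* If $H_0<h$, then $H\le H_0/2$ and the range of integration is empty. So only $h/2<t\le H_*$ contributes, and we may assume $J>1/2$. As $J\le h\le N$, we have

$$\tfrac12J^{-4/5}\le\theta\le2J^{-4/5}.$$

Fix $t\in[h/2,H_*]$ and put $\Lambda=\theta d(t)$. Lemma 2.1(iii) gives

$$d(t)\ge\lambda^2t/\delta=200J\lambda t\ge100J,\tag{3.9}$$

and hence $\Lambda\ge d(t)^{1/5}\ge1$. Since also $\lambda t\le J$, we have $J\lambda t\le J(d(t)/200)^{1/2}$. On the event $\{t\le H\}$ the definition of $W$ now yields

$$t^2\sum_{j\le m}\xi_j^2\le\theta J\lambda t\le\frac\Lambda{200},\qquad t^2\|\tilde Q\|^2\le\theta^2J\lambda t\le\theta^{3/2}J\Bigl(\frac\Lambda{200}\Bigr)^{1/2}\le\Lambda^{1/2}.$$

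The last step uses $\theta^{3/2}J\le\theta^{5/4}J<3$.

By (3.5), Lemma 5.2, (3.7) and Markov's inequality, the inequalities

$$D_m(t)\ge\Lambda/16,\qquad t^2\sum_{j\le m}\eta_j^2\le\Lambda/200$$

hold outside an event in $\mathscr G$ of probability $\ll e^{-\Lambda/16}+t^2w^2/d(t)$. When they hold and $t\le H$, the numbers $b_j=t(v_j+\xi_j+\eta_j)$ satisfy

$$\sum_{j\le m}\sin^2b_j\ge\tfrac13D_m(t)-t^2\sum_{j\le m}(\xi_j^2+\eta_j^2)\ge\frac\Lambda{100}.$$

Thus Lemma 5.3 applies conditionally on $\mathscr G$, with $P=1$, $V=t\tilde Q$ and remainder $t\tilde R$. Using (3.7), and then $tw\le1$ and $\theta^{5/6}\ll J^{-2/3}$, we get

$$\begin{aligned}\mathrm E\,1\{t\le H\}|f(t)|&\ll\Lambda^{-10}+\frac{t^2w^2}{d(t)}+\frac{t\theta w}\Lambda+\frac{(t\theta w)^{3/2}}{\Lambda^{2/3}}\\&\ll d(t)^{-2}+tw\bigl(d(t)^{-1}+J^{-2/3}d(t)^{-2/3}\bigr).\end{aligned}$$

By (3.9), $1/(td(t))\le4\delta$. Therefore

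$$I_1\ll\delta\int_{h/2}^{H_*}\bigl(d(t)^{-1}+J^{-2/3}d(t)^{-2/3}\bigr)\,dt.\tag{3.10}$$

We bound this integral through the subadditivity of $\sqrt d$, in the manner of Halász (1977). For $1\le k\le2J$, let $t_k$ minimize $d$ on $[kh/2,(k+1)h/2]\cap[h/2,H_*]$. On this interval $d(t)\ge100Jk$ by (3.9), and Lemma 2.1 gives

$$(t-t_k)^2/3\le d(t-t_k)\le4d(t).$$

So, for $s=1$ and $s=2/3$,

$$\int_{h/2}^{H_*}d(t)^{-s}dt\ll\sum_{k\le2J}\int_{\mathbb R}(Jk+u^2)^{-s}du\ll\sum_{k\le2J}(Jk)^{1/2-s}\ll J^{2-2s}.$$

With (3.10), this proves $I_1\ll\delta$.

*Step 4: Estimates for $I_2$ and $I_3$.* Let $|t|\le H_0$, and now put $\Lambda=1+t^2$. Then $D_N(t)\ge\Lambda/200-1$. On $\mathscr E$ this follows from (3.6), and on $\mathscr E^c$ it is trivial because $H_0\le2$. Since $|t|W_0\le2$, we also have $\|tQ\|^2\le2\Lambda^{1/2}$ and $\|tR\|_*\le2$. For any polynomial $P$ of degree at most 4 and $0\le s\le1$, Lemma 5.3 gives

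$$|\mathrm E_\varepsilon Pe^{it(L+sQ)}|\ll\|P\|(1+t^2)^{-10},\tag{3.11}$$

$$|\mathrm E_\varepsilon P(e^{itT}-e^{it(L+Q)})|\ll\|P\|\,|t|\,\|R\|_*(1+t^2)^{-2/3}.\tag{3.12}$$

Take $P=W$. By the definition of $K$, (3.3) and (3.8),

$$I_2\le\mathrm E\int_{|t|\le H_0}|\mathrm E_\varepsilon We^{itT}|\,dt\ll\mathrm E\|W\|\ll\mathrm EW\ll\delta.$$

By Fourier inversion,

$$I_3\ll\int_0^\infty|\mathrm E\chi(t/H_0)e^{itT}-\hat G(t)|\frac{dt}t.$$

For $t>h$ only $\hat G$ remains, and it contributes $\ll\lambda^2$. For $0<t\le h$ the difference equals $r_1+r_2+r_3$, where

$$\begin{aligned}r_1&=\mathrm E\chi(t/H_0)\bigl(e^{itT}-e^{itL}(1+itQ)\bigr),\\ r_2&=\mathrm E(\chi(t/H_0)-1)e^{itL}(1+itQ),\\ r_3&=\mathrm Ee^{itL}(1+itQ)-\hat G(t).\end{aligned}$$

Taylor's formula gives

$$e^{it(L+Q)}-e^{itL}(1+itQ)=-t^2\int_0^1(1-s)Q^2e^{it(L+sQ)}ds.$$

Use (3.11) with $P=Q^2$, noting that $\|Q^2\|\ll\|Q\|^2$, and (3.12) with $P=1$. This yields

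$$|r_1|\ll\lambda^2t^2(1+t^2)^{-10}+wt(1+t^2)^{-2/3}.$$

Next, by (5.1),

$$|r_2|\ll\mathrm E\,1\{H_0<2t\}(1+t\|Q\|)e^{-D_N(t)/4}.\tag{3.13}$$

We have $\mathrm P\{H_0<2t\}\le t\mathrm EW_0+4\lambda^2t^2$. Consequently

$$\mathrm E\,1\{H_0<2t\}(1+t\|Q\|)\le2\mathrm P\{H_0<2t\}+t^2\mathrm EQ^2\ll(t+t^2)\delta.$$

This bounds (3.13) for $t\le1$. For $1\le t\le h$, the part on $\mathscr E$ gains the factor $e^{-t^2/640}$. The part on $\mathscr E^c$ is $\ll\mathrm P(\mathscr E^c)^{1/2}\ll\lambda^2e^{-ct^2}$, by the Cauchy–Schwarz inequality and (3.6). Hence $|r_2|\ll\delta te^{-ct^2}$ throughout.

Finally, $|r_3|\ll\lambda^2te^{-ct^2}$ by Lemma 4.1. Integrating the three bounds against $dt/t$ gives $I_3\ll\delta$. □

### 3.3. Proof of Theorem 1.3

We split the linear part into a lattice component and a residual. The quadratic part will cancel the residual whenever the sample contains exactly one unit from a small marked set. Cancellation caused by one rare observation also appears in a concentration example of Schein (2026).

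**Lemma 3.1.** *Let $C\le N\le n/2$, $\beta_4\le\tau^2$, $t\ge1$ and $p\le\mu\le1$. There is a symmetric kernel $y$ with zero row sums for which $\Delta\gg\mu/t$ and*

$$\langle|y|^r\rangle\ll\frac\mu N\Bigl(\frac{d(t)}{Nt^2}\Bigr)^{r/2},\qquad1\le r\le2.\tag{3.14}$$

*Proof.* Let $k=\max\{1,\lfloor\mu/(2p)\rfloor\}$. Then $\mu/4\le kp\le\min(\mu,1/2)$, and $k\le n/4$. At least $n/2$ units have $|x_a|\le\sqrt2/\tau$. By averaging over rotations of an arc, we can choose a set $\mathscr S$ of $k$ such units whose points $e^{itx_a}$ lie in one arc of length $4\pi k/n$.

Write $\varphi(t/\tau)=|\varphi(t/\tau)|e^{i\vartheta}$ and

$$tx_a=\vartheta+2\pi j_a+tz_a^0,\qquad j_a\in\mathbb Z,\quad|tz_a^0|\le\pi.$$

Put $z_a=0$ on $\mathscr S$. Off $\mathscr S$, let $z_a$ be $z_a^0$ minus its average over $\mathscr A\setminus\mathscr S$. Since $1-\cos u\ge2u^2/\pi^2$ for $|u|\le\pi$,

$$\langle z^2\rangle\le\langle(z^0)^2\rangle\ll\frac{d(t)}{Nt^2}\le\frac1N.\tag{3.15}$$

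Let $\mu'=k(N-1)/(n-2)$, so that $\mu'\le kp\le1/2$. Define

$$y_{ab}=-\frac1{1-\mu'}\Bigl(z_a1_{\mathscr S}(b)+z_b1_{\mathscr S}(a)-\frac k{n-2}(z_a+z_b)\Bigr).$$

The row sums vanish, because $\sum z_a=0$ and $z=0$ on $\mathscr S$. Also $\langle|y|^r\rangle\ll(k/n)\langle|z|^r\rangle$, so (3.15) gives (3.14). With $\nu=|X\cap\mathscr S|$, we have

$$Q=-\frac{\nu-\mu'}{1-\mu'}\sum_{a\in X}z_a,\qquad \mathrm P\{\nu=1\}\ge\mathrm E\nu-\mathrm E\nu(\nu-1)\ge kp-(kp)^2\ge\frac\mu8.$$

On $\{\nu=1\}$, with $a^*$ the marked unit in the sample,

$$T=x_{a^*}+\sum_{a\in X\setminus\mathscr S}(x_a-z_a).$$

The sum has $N-1$ terms and lies in a fixed coset of $(2\pi/t)\mathbb Z$. So $T$ lies in a fixed $(2\pi/t)$-periodic union of intervals of length $4\pi k/(nt)\le4\pi\mu/(Nt)$.

Given $\nu=1$, the set $X\setminus\mathscr S$ is a simple random sample from $\mathscr A\setminus\mathscr S$. The conditional variance of the sum is thus $\ll N\langle x^2+z^2\rangle\ll1$, and $|x_{a^*}|\le\sqrt2$. By Chebyshev's inequality, $T$ lies in a fixed interval of bounded length with conditional probability at least $1/2$. That interval meets $\ll t$ of the short intervals. One of them therefore has unconditional probability $\gg\mu/t$.

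By (3.14), $\lambda\ll1$, and so $|G'|\ll1$. It follows that $2\Delta\ge(c-C/N)\mu/t$, which proves the lemma. □

To prove Theorem 1.3, choose $t$ at which the supremum (1.4) is attained, and put

$$\mu=t\omega(\ell)=\min\{1,\ell^2t^2/d(t)\}.$$

In case (i), $\mu\ge\min(1,2\ell^2)\ge p$. In case (ii), Lemma 2.1(i) forces $t>\tau/\beta_3\ge1/\ell$, so that $\mu>3\ell\ge p$. Moreover $N\ge\ell^{-2}$ is large. Lemma 3.1 gives $\Delta\gg\omega(\ell)$ and

$$q\gamma_2/N=\tau^4\langle y^2\rangle\ll\mu d(t)/t^2\le\ell^2.\qquad\square$$

**Example 3.2.** Fix $1\le r<2$. Take $g_1$ from Example 2.2 with $M=\lfloor\sqrt N\rfloor$, and let $n\ge N^2$ be a multiple of $2(2M+1)$. By (2.1), $\rho_0\gg1$. Lemma 3.1 with $t=1$ and $\mu=N^{1-r}$ produces a statistic with $\beta_4+\gamma_r\ll1$ and $\Delta\gg N^{1-r}$. Thus no moment of $g_2$ of order less than 2 guarantees the rate $N^{-1}$.

### 3.4. Proof of Corollary 1.6

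We pass to the limit as in Bloznelis and Götze (2000). Fix $N$, and attach independent copies $\mathscr X_1,\dots,\mathscr X_n$ of $X_1$ to the units of $\{1,\dots,n\}$. Evaluate (1.1) on a sample from this population. By the law of large numbers for U-statistics, the resulting distribution function converges almost surely, at each fixed point, to that of $U$.

Let $\bar g_1$ and $\bar g_2$ be the population averages of the kernels, and put

$$r_a=(n-2)^{-1}\sum_{b\ne a}\bigl(g_2(\mathscr X_a,\mathscr X_b)-\bar g_2\bigr).$$

After centring, the finite-population statistic has kernels

$$g_1(\mathscr X_a)-\bar g_1+(N-1)r_a,\qquad g_2(\mathscr X_a,\mathscr X_b)-\bar g_2-r_a-r_b.$$

As $n\to\infty$, we have $\bar g_1,\bar g_2\to0$ and $\mathrm E\sum r_a^2=O(1)$. Hence $n^{-1}\sum r_a^4\le n^{-1}(\sum r_a^2)^2\to0$ in probability.

Along a subsequence, almost surely, the centring and scale constants and $\alpha,\kappa,\beta_4,\gamma_2$ converge to their counterparts for $U$. The characteristic functions $\varphi$ converge locally uniformly. The minimum in (1.4) is continuous in its arguments and at most $1/t$, so $\omega(\lambda)$ converges too. Theorem 1.1 passes to the limit, and Corollary 1.2 follows from it as before. □

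## 4. Expansions

**Lemma 4.1.** *If $\lambda$ is less than a sufficiently small absolute constant and $|t|\le1/\lambda$, then*

$$|\mathrm Ee^{itL}(1+itQ)-\hat G(t)|\ll\lambda^2|t|e^{-ct^2}.$$

*Proof.* We use the representation of Erdős and Rényi (1959). Order the population, and let $\nu_a$ be independent Bernoulli variables with mean $p$. Given $\sum\nu_a=N$, they are distributed as the indicators of the sample. By (1.2), $L$ and $Q$ correspond to $\sum x_a(\nu_a-p)$ and $\sum_{a<b}y_{ab}(\nu_a-p)(\nu_b-p)$. Put $\sigma(z)=\mathrm Ee^{iz(\nu_a-p)}$, $z_a=tx_a+s/\tau$ and

$$\psi=\prod_a\sigma(z_a),\qquad\psi_1=-\sum_{a<b}y_{ab}\sigma'(z_a)\sigma'(z_b)\prod_{e\ne a,b}\sigma(z_e).$$

Let $F(t)$ and $F_1(t)$ be the integrals of $\psi$ and $\psi_1$ over $|s|\le\pi\tau$. Then

$$\mathrm Ee^{itL}=F(t)/F(0),\qquad\mathrm EQe^{itL}=F_1(t)/F(0).\tag{4.1}$$

With $r^2=s^2+t^2$, we have

$$pq\sum z_a^2=r^2,\qquad pq\sum z_a^4\le8\lambda^2r^4,\qquad p^2q^2\sum_{a<b}y_{ab}^2\le\lambda^2.\tag{4.2}$$

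Define

$$\mathscr K=pq(q-p)\sum z_a^3=\frac{q-p}\tau(\alpha t^3+3t^2s+s^3),\qquad\kappa_0=p^2q^2\sum_{a<b}y_{ab}x_ax_b,$$

and $\psi_0=e^{-r^2/2}(1-i\mathscr K/6)$. Note that $|\mathscr K|\ll\lambda r^3$, $|\partial_t\mathscr K|\ll\lambda r^2$ and $|\kappa_0|\le\lambda$. We claim that, for $|s|\le\pi\tau$,

$$|\psi-\psi_0|+|\partial_t(\psi-\psi_0)|+|\psi_1+\kappa_0t^2e^{-r^2/2}|\ll\lambda^2e^{-cr^2}.\tag{4.3}$$

*The case $\lambda r^2>1/2$.* Put $B=pq\sum|1-e^{iz_a}|^2$. Then $B\ge2d(t)\ge2t^2/3$, and Minkowski's inequality gives $\sqrt B\ge2|s|/\pi-|t|$. Hence $B\gg r^2$. Since $|\sigma(z)|^2=1-pq|1-e^{iz}|^2$, the product $\prod|\sigma(z_a)|$ is $\ll e^{-cr^2}$, even with two factors omitted. Using $|\sigma'(z)|\le pq|z|$, (4.2) and the Cauchy–Schwarz inequality, we find

$$|\psi|+|\partial_t\psi|+|\psi_1|\ll(1+r^2)e^{-cr^2}.$$

The approximating terms in (4.3) also have Gaussian decay. As $1<4\lambda^2r^4$, the claim follows.

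*The case $\lambda r^2\le1/2$.* Now (4.2) gives $pqz_a^2\le1$ for all $a$. If $pqz^2\le1$, then $|\sigma(z)-1|\le pqz^2/2\le1/2$, and Taylor's formula gives both

$$\frac{\sigma'(z)}{\sigma(z)}=-pqz+O(pqz^2),\qquad \frac{\sigma'(z)}{\sigma(z)}=-pqz-\frac i2pq(q-p)z^2+O(pq|z|^3).\tag{4.4}$$

The second relation, (4.2) and Hölder's inequality yield

$$\log\psi=-\frac{r^2}2-\frac{i\mathscr K}6+O(\lambda^2r^4),\qquad\partial_t\log\psi=-t-\frac{i\,\partial_t\mathscr K}6+O(\lambda^2r^3).$$

Since $\mathscr K$ is real and $\lambda^2r^4\le1/4$, exponentiating bounds the first two terms of (4.3).

For the third term use the first relation in (4.4) and $|\sigma'(z)/\sigma(z)|\le2pq|z|$. The zero row sums give $p^2q^2\sum_{a<b}y_{ab}z_az_b=\kappa_0t^2$. Hence

$$|\psi_1+\kappa_0t^2\psi|\ll|\psi|\,p^2q^2\sum_{a\ne b}|y_{ab}||z_a|z_b^2\ll\lambda^2r^3e^{-r^2/2}.$$

Also $|\psi-e^{-r^2/2}|\ll\lambda e^{-cr^2}$. This proves (4.3).

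Integrate (4.3) in $s$. Terms odd in $s$ vanish. Because $\tau\ge1/\lambda$, the Gaussian tails over $|s|>\pi\tau$ contribute $O(\lambda^2e^{-ct^2})$. In particular $F(0)=\sqrt{2\pi}+O(\lambda^2)$. By (4.1), the function

$$e(t)=\mathrm Ee^{itL}-e^{-t^2/2}\Bigl(1+\frac{(q-p)\alpha}{6\tau}(it)^3\Bigr)$$

satisfies $|e(t)|+|e'(t)|\ll\lambda^2e^{-ct^2}$. As $e(0)=0$, we get $|e(t)|\ll\lambda^2|t|e^{-ct^2}$. Likewise,

$$it\,\mathrm EQe^{itL}=\kappa_0(it)^3e^{-t^2/2}+O(\lambda^2|t|e^{-ct^2}).$$

Finally, $\kappa_0=\frac12\tau^4\langle y_{ab}x_ax_b\rangle+O(\lambda/n)$ and $1/n\le\lambda^2$. Comparison with (3.1) completes the proof. □

## 5. Auxiliary results

Fix an even, infinitely differentiable function $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Put

$$\Gamma(u)=\frac12+\frac1\pi\int_0^\infty\chi(t)\sin(tu)\frac{dt}t,\qquad K(u)=\int_{-1}^1e^{itu}(1-|t|)e^{-|t|}dt.$$

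**Lemma 5.1.** *Let $Y$ have characteristic function $f$. For all $H_0,H>0$ and $x\in\mathbb R$,*

$$|\mathrm P\{Y\le x\}-\mathrm E\Gamma(H_0(x-Y))|\ll\frac{H_0}H\mathrm EK(H_0(x-Y))+\int_{H_0/2<t\le H}|f(t)|\frac{dt}t.$$

*Proof.* Up to a constant, $K$ is the convolution of the Cauchy and Fejér densities. It is therefore bounded above and below by positive multiples of $(1+u^2)^{-1}$. The function $\Gamma'$ is even, rapidly decreasing and of integral 1. So

$$|1\{u\ge0\}-\Gamma(u)|+|\Gamma'(u)|\ll K(u).$$

This proves the lemma when $H\le H_0$.

Let $H>H_0$, and call the integral in the statement $I$. We have

$$|\mathrm P\{Y\le x\}-\mathrm E\Gamma(H(x-Y))|\ll\mathrm EK(H(x-Y)),$$

$$|\mathrm E\Gamma(H(x-Y))-\mathrm E\Gamma(H_0(x-Y))|\ll I.$$

Split $K(Hu)=K_1(u)+K_2(u)$ by multiplying its Fourier transform by $\chi(t/H_0)$ and by $1-\chi(t/H_0)$. Then

$$|\mathrm EK_2(x-Y)|\le2H^{-1}\int_{H_0/2}^H|f(t)|\,dt\le2I.$$

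The function $K_1$ is the convolution of $K(H\,\cdot)$ with $H_0\Gamma'(H_0\,\cdot)$. So $|K_1|$ is at most $C/H$ times the Cauchy density with scale $1/H+1/H_0$. This scale lies between $1/H_0$ and $2/H_0$, whence $|K_1(u)|\ll(H_0/H)K(H_0u)$. □

The next proof is an instance of the bounded size-bias coupling argument; see Ghosh and Goldstein (2011).

**Lemma 5.2.** *Let $u:\mathscr A^2\to[0,1]$ and $Y=\sum_{j\le k}u(A_j,A_j')$, where $1\le k\le N$. Then $\mathrm P\{Y\le\mathrm EY/8\}\le e^{-\mathrm EY/8}$.*

*Proof.* Fix $a\ne b$. Apply to the ordered sample the transposition of $\mathscr A$ that sends its first entry to $a$, and then the one that sends its new second entry to $b$. The result has the conditional law given $(A_1,A_1')=(a,b)$, and at most three pairs have changed. So $M(s)=\mathrm Ee^{-sY}$ satisfies

$$-M'(s)=k\,\mathrm Eu(A_1,A_1')e^{-sY}\ge e^{-3s}M(s)\,\mathrm EY,\qquad s\ge0.$$

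Integration gives $M(1)\le e^{-\mathrm EY/4}$. Now apply Markov's inequality to $e^{-Y}$. □

Our last lemma concerns functions of independent signs. It combines (3.3) with a random restriction, a standard tool for such functions (O'Donnell 2014). We first record that, for real $b_j$ and a polynomial $P$ of degree at most $k$,

$$\bigl|\mathrm EPe^{i\sum b_j\varepsilon_j}\bigr|\le2^{k/2}\|P\|\exp\Bigl\{-\frac14\sum\sin^2b_j\Bigr\}.\tag{5.1}$$

Indeed, the Walsh coefficients of the exponential have squared moduli $c_S=\prod_{j\in S}\sin^2b_j\prod_{j\notin S}\cos^2b_j$, and

$$\sum_{|S|\le k}c_S\le2^k\sum_S2^{-|S|}c_S=2^k\prod_j\bigl(1-\tfrac12\sin^2b_j\bigr).$$

So (5.1) follows from the Cauchy–Schwarz inequality.

**Lemma 5.3.** *Let $\Psi=\sum b_j\varepsilon_j+V$, where the $b_j$ are real and $V$ is a real polynomial of degree at most 2. Suppose that, for some $\Lambda\ge1$,*

$$\sum\sin^2b_j\ge\Lambda/200-1,\qquad\|V\|^2\le2\Lambda^{1/2}.$$

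*Then, for every polynomial $P$ of degree at most 4 and every real function $R$ of the signs,*

$$|\mathrm EPe^{i\Psi}|\ll\Lambda^{-10}\|P\|,\tag{5.2}$$

$$|\mathrm EPe^{i\Psi}(e^{iR}-1)|\ll\|P\|\bigl(\Lambda^{-1}\|R\|_*+\Lambda^{-2/3}\|R\|_*^{3/2}\bigr).\tag{5.3}$$

*Proof.* For bounded $\Lambda$ both claims follow from the Cauchy–Schwarz inequality, so let $\Lambda$ be large. Given an index set $I$, let $F_k$ and $F_{\ge k}$ be the parts of the Walsh expansion of a function $F$ with $|S\cap I|=k$ and $|S\cap I|\ge k$.

Put each index in $I$ independently with probability $s=\Lambda^{-8/9}$. Then $|S\cap I|\ge k$ has probability at most $(s|S|)^k$. The sum $\sum_{j\in I}\sin^2b_j$ has mean at least $\Lambda^{1/9}/400$, and its variance is at most its mean. By the inequalities of Chebyshev and Markov, we can fix a set $I$ for which

$$\sum_{j\in I}\sin^2b_j\gg\Lambda^{1/9},\quad\|V_{\ge1}\|\ll\Lambda^{-1/6},\quad\|R_{\ge1}\|^2\ll s\|R\|_*^2,\quad\|R_{\ge3}\|^2\ll s^3\|R\|_*^2.\tag{5.4}$$

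Let $\Pi=\sum_{k<60}(iV_{\ge1})^k/k!$. By (3.3) and (5.4),

$$\|\Pi\|_4\ll1,\qquad\|e^{iV_{\ge1}}-\Pi\|_4\ll\Lambda^{-10}.$$

Suppose that $F$ has degree at most 6 in the signs indexed by $I$, with arbitrary dependence on the others. We show that

$$|\mathrm EFe^{i\Psi}|\ll\Lambda^{-10}\|F\|_{4/3}.\tag{5.5}$$

By Hölder's inequality, replacing the factor $e^{iV_{\ge1}}$ by $\Pi$ causes an error of this size. Now condition on the signs outside $I$. Then $V_0$ is constant and $F\Pi$ has degree at most 124. By (5.1), (3.3) and (5.4), the conditional expectation is $\ll\exp\{-c\Lambda^{1/9}\}$ times the conditional mean of $|F\Pi|$. Since $\mathrm E|F\Pi|\ll\|F\|_{4/3}$, we obtain (5.5). The choice $F=P$ gives (5.2).

For (5.3), put $B=e^{iR_0}(1+i(R_1+R_2))-1$. Then $\|B\|\le2\|R\|$ and

$$|e^{iR}-1-B|\ll|R_{\ge3}|+|R_1+R_2|^{3/2}.$$

Apply (5.5) to $F=PB$, for which $\|F\|_{4/3}\le\|P\|_4\|B\|\ll\|P\|\|R\|_*$. By Hölder's inequality, (3.3) and (5.4), the remaining terms contribute

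$$\ll\|P\|\|R_{\ge3}\|+\|P\|_4\|R_1+R_2\|^{3/2}\ll\|P\|\bigl(s^{3/2}\|R\|_*+s^{3/4}\|R\|_*^{3/2}\bigr).$$

Since $s^{3/2}\le\Lambda^{-1}$ and $s^{3/4}=\Lambda^{-2/3}$, this proves (5.3). □

## References

Alberink, I.B. and Bentkus, V. (2001) Berry–Esseen bounds for von Mises and U-statistics. *Lithuanian Math. J.*, **41**, 1–16.

Bentkus, V., Götze, F. and van Zwet, W.R. (1997) An Edgeworth expansion for symmetric statistics. *Ann. Statist.*, **25**, 851–896.

Bentkus, V., Jing, B.-Y. and Zhou, W. (2009) On normal approximations to U-statistics. *Ann. Probab.*, **37**, 2174–2199.

Bloznelis, M. and Götze, F. (2000) An Edgeworth expansion for finite-population U-statistics. *Bernoulli*, **6**, 729–760.

Bloznelis, M. and Götze, F. (2001) Orthogonal decomposition of finite population statistics and its applications to distributional asymptotics. *Ann. Statist.*, **29**, 899–917.

Bloznelis, M. and Götze, F. (2002) An Edgeworth expansion for symmetric finite population statistics. *Ann. Probab.*, **30**, 1238–1265.

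Erdős, P. and Rényi, A. (1959) On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, **4**, 49–61.

Ghosh, S. and Goldstein, L. (2011) Concentration of measures via size-biased couplings. *Probab. Theory Related Fields*, **149**, 271–278.

Halász, G. (1977) Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.*, **8**, 197–211.

Höglund, T. (1978) Sampling from a finite population: a remainder term estimate. *Scand. J. Statist.*, **5**, 69–71.

Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026) Optimal normal approximation for symmetric statistics. arXiv:2610.02724.

Kokic, P.N. and Weber, N.C. (1990) An Edgeworth expansion for U-statistics based on samples from finite populations. *Ann. Probab.*, **18**, 390–404.

O'Donnell, R. (2014) *Analysis of Boolean Functions*. Cambridge: Cambridge University Press.

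Robinson, J. (1978) An asymptotic expansion for samples from a finite population. *Ann. Statist.*, **6**, 1005–1011.

Schein, H. (2026) Microscopic probabilities for U-statistics and almost-balanced permutations. arXiv:2611.25820.
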